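# Short proofs for latent variable graphical models with replicates

Claude

*Autonomous unpublished manuscript*

## Summary

Replicate measurements make it possible to learn a graphical model when some of its variables are never observed. Tan et al. (2016) established two guarantees for this problem: error bounds for a penalised estimator, and asymptotic validity of a score test for a single edge. We give short and complete proofs of both. One maximal inequality supplies all the high-dimensional concentration, the estimation error is found by solving a linear inequality, and the variance estimator is analysed in three dimensions. The estimator and the test are unchanged, and one of the two original scaling assumptions is not needed. The other needs a small correction in a degenerate case, where we show that the printed statement fails.

*Some key words:* Decorrelated score test; Lasso; Nemirovski's inequality; Self-concordance; Semiparametric exponential family graphical model.

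## 1. Introduction

Unobserved variables can create spurious edges in an estimated graph. Tan et al. (2016) showed that if these variables stay fixed within each subject, then comparing pairs of replicates eliminates them. Their Theorem 1 bounds the error of the resulting lasso estimator. Their Theorem 3, which depends on it, shows that a decorrelated score test has the correct asymptotic level. We prove both. Their Theorem 2, a separate calculation for Gaussian data, is used in neither and is not considered here.

The methods behind these results have been widely studied. The estimation bounds parallel those of Huang et al. (2013) for the Cox model. Bach (2010) and Ostrovskii & Bach (2021) analysed $\ell_1$-penalised estimators through self-concordance. The test was introduced, without replicates, by Yang et al. (2018). General theories of such tests (Ning & Liu, 2017; Neykov et al., 2018) have brief proofs, but they assume the estimation rates, the stability of the Hessian and a central limit theorem.

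However, most of the work lies in verifying those assumptions. The only proof for the present model that we know of, that of Tan et al. (2016), uses thirteen lemmas, two of them taken from other papers. It contains three separate tail calculations, a restricted eigenvalue bound for the estimated Hessian, and an entrywise analysis of a $(2p-3)\times(2p-3)$ covariance estimator.

In this paper we use five short lemmas. The savings come from four sources.

1. Every pseudo-covariate is a product of two differences, one of which is common to all coordinates. A single moment inequality therefore replaces the tail calculations.
2. Bounding the curvature by $1/(1+t)$, rather than by $e^{-t}$, gives a linear inequality for the estimation error, so no localisation is required.
3. The constraint of the Dantzig selector is moved to the population Hessian, which is positive definite by assumption.
4. The variance estimator involves only three scalars per subject, and two of these are uncorrelated under the null hypothesis.

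The individual tools are known. The moment inequality is a form of Nemirovski's inequality (Dümbgen et al., 2010). The curvature bound appears in Lemma 9 of Faury et al. (2020), and our use of it is close to the lasso analysis of Ostrovskii & Bach (2021). The cone arguments follow Candès & Tao (2007) and Huang et al. (2013), and moving a constraint to the population matrix follows Cai et al. (2011). The score expansion is that of Ning & Liu (2017). Comparing estimated and true scores in empirical mean square is also standard (Chernozhukov et al., 2018). Our contribution is the shorter route through the whole argument, together with the weaker scaling conditions that it allows.

## 2. The model and the test

### 2·1. *Review of the model*

Let $X=(X_O,X_H)$ consist of $p\ge2$ observed variables, indexed by $O$, and a fixed number of latent ones. With respect to a product measure, its density is proportional to
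$$\exp\Big\{\sum_{j<k}\beta^*_{jk}x_jx_k+\sum_jf_j(x_j)\Big\},$$
where $\beta^*_{jk}=\beta^*_{kj}$ and the functions $f_j$ are unknown. The target is $\beta_j^*=(\beta^*_{jk})_{k\in O\setminus j}$. Each of $n$ independent subjects provides $R\ge2$ replicates $X_i^1,\ldots,X_i^R$, each distributed as $X$. Assumptions 1–5 below are those of Tan et al. (2016), with the same numbers.

*Assumption* 1. All replicates of a subject share the same value of $X_H$.

*Assumption* 2. The replicates of a subject are conditionally independent given $X_H$.

### 2·2. *The loss function*

Fix $j\in O$. For a subject $i$ and a pair $r<r'$, define the difference and the pseudo-covariate
$$d=X^r_{iO}-X^{r'}_{iO},\qquad z=(d_jd_l)_{l\in O\setminus j}.$$
Let $P^{(i)}$ denote the average over the pairs of subject $i$, and let $P_n=n^{-1}\sum_iP^{(i)}$. With $\phi(t)=\log(1+e^{-t})$, the loss and the score of subject $i$ are
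$$\ell_j(\beta)=P_n\phi(z^{\mathrm T}\beta),\qquad U_i^j(\beta)=P^{(i)}\{\phi'(z^{\mathrm T}\beta)z\}.$$
The estimator $\hat\beta_j$ is any minimiser of $\ell_j(\beta)+\lambda\|\beta\|_1$. We write $\hat H^j=\nabla^2\ell_j(\beta_j^*)$ and $H^j=E(\hat H^j)$.

### 2·3. *Pairwise decorrelated score test*

The hypothesis is $H_0:\beta^*_{jk}=0$, for given distinct $j,k\in O$. Let $\tilde\beta_j$ be $\hat\beta_j$ with entry $k$ set to zero. For $w\in\mathbb R^{p-2}$, let $u(w)\in\mathbb R^{p-1}$ have entry $k$ equal to one and remaining entries $-w$. Define $w^*_{jk}$ by $\{H^ju(w^*_{jk})\}_{-k}=0$, and let $\hat w_{jk}$ be any solution of
$$\text{minimise }\|w\|_1\quad\text{subject to}\quad\big\|\{\nabla^2\ell_j(\tilde\beta_j)u(w)\}_{-k}\big\|_\infty\le\lambda_w.\tag{1}$$
Exchanging $j$ and $k$ defines $\tilde\beta_k$, $w^*_{kj}$ and $\hat w_{kj}$.

Stack the three blocks $U^j_{ik}+U^k_{ij}$, $U^j_{i,-k}$ and $U^k_{i,-j}$ into a vector in $\mathbb R^{2p-3}$. Call it $g_i$ when evaluated at $(\beta_j^*,\beta_k^*)$, and $\hat g_i$ when evaluated at $(\tilde\beta_j,\tilde\beta_k)$. Put $\Sigma=E(g_ig_i^{\mathrm T})$ and $\hat\Sigma=n^{-1}\sum_i\hat g_i\hat g_i^{\mathrm T}$, with blocks labelled $1,2,3$. The score and its variance estimator are
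$$\hat S_{jk}=\frac1n\sum_{i=1}^n(1,-\hat w_{jk}^{\mathrm T},-\hat w_{kj}^{\mathrm T})\,\hat g_i,$$
$$\hat\sigma^2_{jk}=\hat\Sigma_{11}-2\hat\Sigma_{12}\hat w_{jk}-2\hat\Sigma_{13}\hat w_{kj}+\hat w_{jk}^{\mathrm T}\hat\Sigma_{22}\hat w_{jk}+\hat w_{kj}^{\mathrm T}\hat\Sigma_{33}\hat w_{kj}.\tag{2}$$
With $T_{jk}=n^{1/2}\hat S_{jk}/\hat\sigma_{jk}$, the test of level $\alpha\in(0,1)$ rejects when $|T_{jk}|>\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the $N(0,1)$ distribution function.

## 3. Theoretical results

### 3·1. *Notation*

For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. Let $\mathcal S_j$ be the support of $\beta_j^*$, and let $s_j=|\mathcal S_j|$. Put
$$s_{\max}=\max_js_j,\qquad s'=\max_{j,k}\|w^*_{jk}\|_0,\qquad w_0=\max_{j,k}\|w^*_{jk}\|_1.$$
Fix $\xi>1$. The quantities $\kappa^2_{\min}$, $\mathrm{RE}_{\min}$ and $\rho_{q,\min}$ are the respective infima of
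$$\frac{s_j\,v^{\mathrm T}\hat H^jv}{\|v_{\mathcal S_j}\|_1^2},\qquad\frac{v^{\mathrm T}\hat H^jv}{\|v\|_2^2},\qquad\frac{s_j^{1/q}\,v^{\mathrm T}\hat H^jv}{\|v_{\mathcal S_j}\|_1\|v\|_q}\tag{3}$$
over $j\in O$ and nonzero $v$ with $\|v_{\mathcal S_j^c}\|_1\le\xi\|v_{\mathcal S_j}\|_1$. An empty infimum is $+\infty$. We abbreviate
$$\delta=s_{\max}\lambda/\kappa^2_{\min}.$$
Because $\delta$ is random, conditions on it are stated in probability; deterministic versions are special cases. The dimension and the distribution may change with $n$, but the constants in the assumptions may not.

### 3·2. *Parameter estimation*

*Assumption* 3. For each $j\in O$, $|E(X_j)|\le\kappa_m$, and the second derivative of $t\mapsto\log E(e^{tX_j})$ is at most $\kappa_h$ on $[-1,1]$.

Let $\mathcal A_j$ be the event that $\|z\|_\infty\le M$ for every pseudo-covariate of node $j$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\lambda=C(\log^5p/n)^{1/2}$, where $C$ exceeds a constant depending only on $\kappa_m$, $\kappa_h$ and $\xi$, and let $C'=4(1+\xi)$. With probability at least $1-p^{-1}$, the following holds for all $j\in O$. If $\mathcal A_j$ occurs and $C'M\delta\le1$, then*
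$$\begin{aligned}
\|\hat\beta_j-\beta_j^*\|_1&\le C's_{\max}\lambda/\kappa^2_{\min},\\
\|\hat\beta_j-\beta_j^*\|_2&\le4s_{\max}^{1/2}\lambda/\mathrm{RE}_{\min},\\
\|\hat\beta_j-\beta_j^*\|_q&\le4s_{\max}^{1/q}\lambda/\rho_{q,\min}\qquad(q\ge1).
\end{aligned}$$

This contains Theorem 1 of Tan et al. (2016), which assumes $M\delta=o(1)$.

### 3·3. *Pairwise decorrelated score test*

Let $0<\Lambda\le\Lambda'<\infty$ be constants.

*Assumption* 4. For each $j\in O$, the eigenvalues of $H^j$ lie in $[\Lambda,\Lambda']$.

*Assumption* 5. The eigenvalues of $\Sigma$ are at least $\Lambda$.

*Assumption* 6. With $\lambda$ as in Theorem 1:

(i) $\mathrm{pr}(\mathcal A_j\cap\mathcal A_k)\to1$ and $M\delta=o_{\mathbb P}(1)$;

(ii) $(1+w_0)(M\delta+\lambda\log^2p)=\mathcal O_{\mathbb P}(\lambda_w)$;

(iii) $n^{1/2}\lambda_w(\delta+s'\lambda)=o_{\mathbb P}(1)$.

**Theorem 2.** *Under Assumptions 1–6 and $H_0$, $T_{jk}$ converges in distribution to $N(0,1)$ as $n\to\infty$. Hence the rejection probability tends to $\alpha$, and the $p$-value $2\{1-\Phi(|T_{jk}|)\}$ is asymptotically uniform on $[0,1]$.*

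This is Theorem 3 of Tan et al. (2016) without their Assumption S2. Assumption 6 is their Assumption S1 with the redundant condition $s'\lambda_w=o(1)$ removed, and with $1+w_0$ in (ii) where they print $w_0$. The two factors are equivalent when $w_0$ is bounded away from zero, and the proof of their Lemma S8 treats them as equivalent. Without some such correction the statement is false.

*Example* 1. Let all variables be independent $N(0,1)$, with $R=2$ and $p=n+2$, and take $M$ large enough for (i). Then $H^j=I$, $\Sigma=\mathrm{diag}(4,1,\ldots,1)$ and $\delta=s'=w_0=0$, so the printed assumptions allow $\lambda_w=0$. Let $Z$ be the matrix whose rows are the $n$ pseudo-covariates. The constraint in (1) becomes $Z_{-k}^{\mathrm T}WZu(w)=0$, with $W$ diagonal and positive. The square matrix $Z_{-k}$ is almost surely invertible, so $Zu(\hat w_{jk})=0$. The same holds for node $k$. Thus $\hat S_{jk}=0$, and the test never rejects.

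## 4. Discussion

When $p\to\infty$, the proof uses Assumption 6(ii) only through the weaker condition
$$(1+w_0)\{\lambda+(\lambda\delta)^{1/2}\}=o_{\mathbb P}(\lambda_w),\tag{4}$$
so Theorem 2 holds with (4) in its place. For a comparison, suppose that $M$, $w_0$ and $\kappa_{\min}$ are of constant order and that $s'\le s_{\max}$, and ignore logarithmic factors. Assumption 6 then requires $s_{\max}=o(n^{1/4})$, whereas (4) allows $s_{\max}=o(n^{1/3})$.

Formula (2) has no term in $\hat\Sigma_{23}$, although the variance of the score would in general contain one. The omission is justified because $\Sigma_{23}=0$ under $H_0$, as shown in § S3. That argument does not apply under alternatives.

---

# Supplementary material

## S1. List of notation

When working with one node we drop its label, writing $\ell$, $\beta^*$, $\hat H$, $H$, $\mathcal S$, $\hat w$ and so on. Put
$$v=\hat\beta-\beta^*,\qquad F=\|z\|_\infty,\qquad m_0=12\log p>8,\qquad\|Y\|_{L_m}=(E|Y|^m)^{1/m}.$$
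The letter $K$ denotes constants depending only on $\kappa_m$ and $\kappa_h$.

The function $\phi$ satisfies $|\phi'|\le1$, $0<\phi''\le1/4$ and $|\phi'''|\le\phi''$. The last inequality says that $\log\phi''$ is 1-Lipschitz, so
$$e^{-|t|}\phi''(a)\le\phi''(a+t)\le e^{|t|}\phi''(a).\tag{S1}$$

## S2. Proof of Theorem 1

### S2·1. *Some technical lemmas*

Both lemmas hold under Assumptions 1–3 and are proved in § S4.

**Lemma S1.** *The score $U_i^j(\beta_j^*)$ has conditional mean zero given $X^1_{i,-j},\ldots,X^R_{i,-j}$, where $X_{-j}$ includes the latent variables. Also, $\|z_l\|_{L_4}\le K$ for every $l$, and $\|F\|_{L_m}\le Km\log p$ for $1\le m\le m_0$.*

**Lemma S2.** *Let $g(z)$ have at most $p^2$ entries, each bounded in absolute value by $G(z)$. For $2\le m\le m_0$,*
$$\big\|\,\|P_ng-Eg\|_\infty\big\|_{L_m}\le K(\log p/n)^{1/2}\|G\|_{L_m}.$$

### S2·2. *Proof of Theorem 1*

Apply Lemmas S1 and S2 with $g=\phi'(z^{\mathrm T}\beta^*)z$, $G=F$ and $m=m_0$. The $L_{m_0}$ norm of $\|\nabla\ell(\beta^*)\|_\infty$ is at most $K(\log^5p/n)^{1/2}$. By Markov's inequality, $e$ times this bound is exceeded with probability at most $p^{-12}$. Hence, if $C\ge eK(\xi+1)/(\xi-1)$, then with probability at least $1-p^{-1}$ every node satisfies
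$$\|\nabla\ell(\beta^*)\|_\infty\le\lambda(\xi-1)/(\xi+1).\tag{S2}$$

The rest is deterministic, and we may assume $v\ne0$. Optimality of $\hat\beta$ gives
$$v^{\mathrm T}\nabla\ell(\hat\beta)\le\lambda(\|\beta^*\|_1-\|\hat\beta\|_1)\le\lambda(\|v_{\mathcal S}\|_1-\|v_{\mathcal S^c}\|_1).$$
Let $D=v^{\mathrm T}\{\nabla\ell(\hat\beta)-\nabla\ell(\beta^*)\}$. By convexity and (S2),
$$0\le D\le\frac{2\lambda}{\xi+1}\big(\xi\|v_{\mathcal S}\|_1-\|v_{\mathcal S^c}\|_1\big)\le2\lambda\|v_{\mathcal S}\|_1.$$
In particular, $v$ lies in the cone used in (3). On $\mathcal A_j$ we have $|z^{\mathrm T}v|\le a$, where $a=M\|v\|_1$. So by (S1),
$$D=\int_0^1v^{\mathrm T}\nabla^2\ell(\beta^*+tv)v\,dt\ge v^{\mathrm T}\hat Hv\int_0^1e^{-ta}\,dt\ge\frac{v^{\mathrm T}\hat Hv}{1+a},$$
where the last step is equivalent to $e^a\ge1+a$. Therefore
$$v^{\mathrm T}\hat Hv\le2\lambda\|v_{\mathcal S}\|_1(1+M\|v\|_1).\tag{S3}$$

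The left side is at least $\kappa^2_{\min}\|v_{\mathcal S}\|_1^2/s_{\max}$. Since $C'M\delta\le1$,
$$\|v\|_1\le(1+\xi)\|v_{\mathcal S}\|_1\le\tfrac12C'\delta(1+M\|v\|_1)\le\tfrac12C'\delta+\tfrac12\|v\|_1.$$
Solving this inequality and returning to (S3), we obtain
$$\|v\|_1\le C'\delta,\qquad M\|v\|_1\le1,\qquad v^{\mathrm T}\hat Hv\le4\lambda\|v_{\mathcal S}\|_1.\tag{S4}$$
The first inequality is the $\ell_1$ bound. Inserting the third into the last two ratios in (3), and using $\|v_{\mathcal S}\|_1\le s_{\max}^{1/2}\|v\|_2$, gives the $\ell_2$ and $\ell_q$ bounds. ∎

## S3. Proof of Theorem 2

By passing to subsequences, we may assume that either $p\to\infty$ or $p$ is constant. The second case is classical and is treated in Remark S1. Let $p\to\infty$, so that (S2) and (S4) hold at nodes $j$ and $k$ with probability tending to one.

For node $j$, put $\Delta=\tilde\beta-\beta^*$, $u^*=u(w^*)$, $\hat u=u(\hat w)$ and
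$$\epsilon=\sup_{0\le t\le1}\|\nabla^2\ell(\beta^*+t\Delta)-H\|_\infty.$$
Under $H_0$, $\Delta$ is $v$ with entry $k$ set to zero. The next three lemmas hold under the assumptions of the theorem and apply equally to node $k$. They are proved in § S5.

**Lemma S3.** *Condition (4) holds. Moreover, $(1+w_0)\delta\log^2p=o_{\mathbb P}(1)$, $s'\lambda_w\log p=o(1)$ and $s'=o(n^{1/2})$.*

**Lemma S4.** *We have $\epsilon=\mathcal O_{\mathbb P}\{\lambda+(\lambda\delta)^{1/2}\}$.*

**Lemma S5.** *If $(1+w_0)\epsilon\le\lambda_w$ and (S2) holds, then $\|\hat w-w^*\|_1\le8s'\lambda_w/\Lambda$ and*
$$|\hat u^{\mathrm T}\nabla\ell(\tilde\beta)-u^{*\mathrm T}\nabla\ell(\beta^*)|\le\lambda_w(3\|\Delta\|_1+8s'\lambda/\Lambda).$$

*Proof of Theorem* 2. With the scores evaluated at the true parameters, define
$$V_i=\big(U^j_{ik}+U^k_{ij},\ w^{*\mathrm T}_{jk}U^j_{i,-k},\ w^{*\mathrm T}_{kj}U^k_{i,-j}\big)\in\mathbb R^3,\qquad\psi_i=V_{i1}-V_{i2}-V_{i3}.$$
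Define $\hat V_i$ in the same way from $\tilde\beta_j$, $\tilde\beta_k$, $\hat w_{jk}$ and $\hat w_{kj}$.

*The score.* By Lemmas S3 and S4, the hypotheses of Lemma S5 hold with probability tending to one. Add its conclusions for the two nodes, and use $\|\Delta\|_1\le C'\delta$ and Assumption 6(iii). This gives
$$n^{1/2}\hat S_{jk}=n^{-1/2}\sum_i\psi_i+o_{\mathbb P}(1).\tag{S5}$$

The $\psi_i$ are independent, identically distributed and centred. With $b=(1,-w^{*\mathrm T}_{jk},-w^{*\mathrm T}_{kj})^{\mathrm T}$, their variance is
$$\sigma^2=b^{\mathrm T}\Sigma b\ge\Lambda\|b\|_2^2\ge\Lambda.$$
The vector $b$ has at most $1+2s'$ nonzero entries. By Minkowski's inequality and Lemmas S1 and S3,
$$E\|V_i\|_2^4\le K\|b\|_1^4\le K(1+2s')^2\|b\|_2^4=o(n\sigma^4).\tag{S6}$$
This verifies Lyapunov's condition, so $n^{1/2}\hat S_{jk}/\sigma$ converges in distribution to $N(0,1)$.

*The variance at the true parameters.* Let $Q(x)=(x_1-x_2-x_3)^2-2x_2x_3$. Then (2) is exactly $\hat\sigma^2_{jk}=n^{-1}\sum_iQ(\hat V_i)$.

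Since $\beta^*_{kj}=0$, the vector $U^k_{i,-j}(\beta_k^*)$ does not involve coordinate $j$ of any replicate. By Lemma S1, $U^j_{i,-k}(\beta_j^*)$ has mean zero given all the other coordinates. Hence $\Sigma_{23}=0$ and $E(V_{i2}V_{i3})=0$. It follows that $EQ(V_i)=\sigma^2$ and
$$E\|V_i\|_2^2=EV_{i1}^2+E(V_{i1}-\psi_i)^2\le K+2\sigma^2=\mathcal O(\sigma^2).\tag{S7}$$
By (S6) and Chebyshev's inequality, $n^{-1}\sum_iQ(V_i)=\sigma^2\{1+o_{\mathbb P}(1)\}$.

*The effect of estimation.* Each entry of $\hat V_i-V_i$ is a sum of at most two terms of the form $\hat c^{\mathrm T}U_i(\tilde\beta)-c^{\mathrm T}U_i(\beta^*)$. Here $\|c\|_1\le1+w_0$ and, by Lemma S5, $\|\hat c-c\|_1=\mathcal O_{\mathbb P}(s'\lambda_w)$. Because $|\phi'|$ and $\phi''$ are at most one, such a term is bounded in absolute value by
$$P^{(i)}\big(\|\hat c-c\|_1F+\|c\|_1\|\Delta\|_1F^2\big).$$
Lemma S1 and Markov's inequality give $P_nF^4=\mathcal O_{\mathbb P}(\log^4p)$. Thus, by Jensen's inequality and Lemma S3,
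$$\Big(\frac1n\sum_i\|\hat V_i-V_i\|_2^2\Big)^{1/2}=\mathcal O_{\mathbb P}\{s'\lambda_w\log p+(1+w_0)\delta\log^2p\}=o_{\mathbb P}(1).\tag{S8}$$

As $Q$ is a fixed quadratic form, $|Q(y)-Q(x)|\le K\|y-x\|_2(\|x\|_2+\|y-x\|_2)$. The Cauchy–Schwarz inequality, (S7) and (S8) now give $n^{-1}\sum_i|Q(\hat V_i)-Q(V_i)|=o_{\mathbb P}(\sigma^2)$. Therefore $\hat\sigma^2_{jk}/\sigma^2\to1$ in probability, and Slutsky's theorem completes the proof. ∎

## S4. Proof of the lemmas in § S2

### S4·1. *Proof of Lemma S1*

Taylor's theorem and Assumption 3 give $\log E(e^{\pm X_l})\le\kappa_m+\kappa_h/2$. Since $|x|^m\le m^me^{|x|}$, we have $\|d_l\|_{L_m}\le Km$ for all $m\ge1$. By the Cauchy–Schwarz inequality, $\|z_l\|_{L_4}\le K$ and, for $m\le m_0$,
$$\|F\|_{L_m}\le\|d_j\|_{L_{2m}}\big\|\max_l|d_l|\big\|_{L_{2m_0}}\le Km\,p^{1/(2m_0)}m_0\le Km\log p.$$

Now condition on $X^1_{i,-j},\ldots,X^R_{i,-j}$. By Assumption 2, the pair $(X^r_{ij},X^{r'}_{ij})$ has density
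$$f(x,y)\propto\exp\{x\eta_r+y\eta_{r'}+f_j(x)+f_j(y)\},\qquad\eta_r=\sum_{l\ne j}\beta^*_{jl}X^r_{il}.$$
By Assumption 1, the latent terms cancel in $\eta_r-\eta_{r'}$, so $f(x,y)/f(y,x)=\exp(z^{\mathrm T}\beta^*)$. Consequently
$$-\phi'(z^{\mathrm T}\beta^*)f(x,y)=\frac{f(x,y)f(y,x)}{f(x,y)+f(y,x)}$$
is symmetric in $(x,y)$. Since $z$ is antisymmetric and integrable, $\phi'(z^{\mathrm T}\beta^*)z$ has conditional mean zero. ∎

### S4·2. *Proof of Lemma S2*

The vectors $Y_i=P^{(i)}g$ are independent, and $\|\,\|Y_i\|_\infty\|_{L_m}\le\|G\|_{L_m}$. Let $\varepsilon_i$ be independent random signs, and let $E_\varepsilon$ denote expectation over them. Since $m\le m_0$, Khintchine's inequality (§ S6) gives
$$\Big(E_\varepsilon\Big\|\sum_i\varepsilon_iY_i\Big\|_\infty^m\Big)^{1/m}\le\Big(\sum_lE_\varepsilon\Big|\sum_i\varepsilon_iY_{il}\Big|^{m_0}\Big)^{1/m_0}\le p^{2/m_0}m_0^{1/2}\Big(\sum_i\|Y_i\|_\infty^2\Big)^{1/2}.$$
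By the triangle inequality in $L_{m/2}$, the right side has $L_m$ norm at most $e^{1/6}(m_0n)^{1/2}\|G\|_{L_m}$. Apply the symmetrisation inequality (§ S6) and divide by $n$. ∎

## S5. Proof of the lemmas in § S3

### S5·1. *Proof of Lemma S3*

On $\mathcal A_j$ we have $\hat H_{kk}\le M^2$, while $\hat H_{kk}=H_{kk}+o_{\mathbb P}(1)$ by Chebyshev's inequality. As $H_{kk}\ge\Lambda$, $M$ is bounded away from zero. Since
$$2(M\delta\lambda)^{1/2}\log p\le M\delta+\lambda\log^2p,$$
Assumption 6(ii) shows that the left side of (4) is $\mathcal O_{\mathbb P}(\lambda_w/\log p)$. This proves (4).

Now $n^{1/2}\lambda=C\log^{5/2}p$, so (4) gives $n^{1/2}\lambda_w\ge(1+w_0)\log^{5/2}p$ for large $n$. Substituting these two relations into Assumption 6(iii) shows that $(1+w_0)\delta\log^{5/2}p$, $s'\lambda_w\log^{5/2}p$ and $s'\lambda$ all tend to zero in probability. The remaining claims follow. ∎

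### S5·2. *Proof of Lemma S4*

Let $\epsilon_0=\|\hat H-H\|_\infty$ and $\mu=\max_lP_nz_l^4$. Apply Lemmas S1 and S2 with $m=2$, first with $G=F^2$ and then with $G=F^4$. This gives
$$\epsilon_0=\mathcal O_{\mathbb P}(\lambda),\qquad\mu=\mathcal O_{\mathbb P}(1+\lambda\log^2p).$$
By Assumption 4, (S4) and $\delta=o_{\mathbb P}(1)$,
$$\Lambda\|v\|_2^2\le v^{\mathrm T}\hat Hv+\epsilon_0\|v\|_1^2=\mathcal O_{\mathbb P}(\lambda\delta),\qquad\Delta^{\mathrm T}\hat H\Delta\le\Lambda'\|v\|_2^2+\epsilon_0\|v\|_1^2=\mathcal O_{\mathbb P}(\lambda\delta).$$

Also $|z^{\mathrm T}\Delta|\le1$ by (S4), and $e^x-1\le2x$ on $[0,1]$. By (S1) and the Cauchy–Schwarz inequality, entry $(l,l')$ of $\nabla^2\ell(\beta^*+t\Delta)-\hat H$ is therefore bounded in absolute value, for all $t\in[0,1]$, by
$$2P_n\{\phi''(z^{\mathrm T}\beta^*)\,|z^{\mathrm T}\Delta|\,|z_lz_{l'}|\}\le(\mu\,\Delta^{\mathrm T}\hat H\Delta)^{1/2}.$$
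The square of the right side is $\mathcal O_{\mathbb P}(\lambda\delta+\lambda^2\delta\log^2p)$, which is $\mathcal O_{\mathbb P}(\lambda\delta+\lambda^2)$ by Lemma S3. Adding $\epsilon_0$ proves the claim. ∎

### S5·3. *Proof of Lemma S5*

By hypothesis, whenever $\|u\|_1\le1+w_0$ and $0\le t\le1$,
$$\|\{\nabla^2\ell(\beta^*+t\Delta)-H\}u\|_\infty\le\lambda_w.\tag{S9}$$
Taking $u=u^*$ and $t=1$ shows that $w^*$ is feasible in (1), so $\|\hat w\|_1\le\|w^*\|_1$. We may then take $u=\hat u$, which together with the constraint gives $\|(H\hat u)_{-k}\|_\infty\le2\lambda_w$.

Let $\gamma=\hat u-u^*$. Then $\gamma_k=0$, so $\gamma^{\mathrm T}Hu^*=0$. Because $\|\hat w\|_1\le\|w^*\|_1$, at least half of the $\ell_1$ norm of $\gamma$ lies on the support of $w^*$. Therefore
$$\Lambda\|\gamma\|_1^2\le4s'\Lambda\|\gamma\|_2^2\le4s'\gamma^{\mathrm T}H\gamma=4s'\gamma^{\mathrm T}H\hat u\le8s'\lambda_w\|\gamma\|_1,$$
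which is the first claim.

For the second, put $\bar H=\int_0^1\nabla^2\ell(\beta^*+t\Delta)\,dt$. Then
$$\hat u^{\mathrm T}\nabla\ell(\tilde\beta)-u^{*\mathrm T}\nabla\ell(\beta^*)=\Delta^{\mathrm T}\bar H\hat u+\gamma^{\mathrm T}\nabla\ell(\beta^*).\tag{S10}$$
Here $\Delta_k=0$, and $\|(\bar H\hat u)_{-k}\|_\infty\le3\lambda_w$ by (S9). With (S2), the two terms are at most $3\lambda_w\|\Delta\|_1$ and $\lambda\|\gamma\|_1$ in absolute value. ∎

*Remark* S1. Suppose that $p$ is constant. Then $w_0$ is bounded, and $\lambda$, $\nabla\ell(\beta^*)$ and $\hat H-H$ are $\mathcal O_{\mathbb P}(n^{-1/2})$. The Hessian has Lipschitz constant $\mathcal O(P_nF^3)=\mathcal O_{\mathbb P}(1)$. Its eigenvalues therefore exceed $\Lambda/2$ on a ball about $\beta^*$ of radius $\varrho$, with $1/\varrho=\mathcal O_{\mathbb P}(1)$. With $D$ as in § S2·2,
$$\tfrac12\Lambda\|v\|_2\min(\|v\|_2,\varrho)\le D\le\{\lambda+\|\nabla\ell(\beta^*)\|_\infty\}\|v\|_1.$$
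Hence $v$ and $\epsilon$ are $\mathcal O_{\mathbb P}(n^{-1/2})$.

The vector that makes the residual in (1) zero is feasible and equals $w^*+o_{\mathbb P}(1)$. It follows that $\hat w-w^*=o_{\mathbb P}(1)$. If $s'=0$, this is by minimality. If $s'\ge1$, it is by the constraint, since Assumption 6(iii) then gives $\lambda_w\to0$. So $(\bar H\hat u)_{-k}=o_{\mathbb P}(1)$, and (S10) gives (S5). The left side of (S8) is $o_{\mathbb P}(1)$ by the bound displayed before it, and the rest of the proof of Theorem 2 is unchanged.

## S6. Moment inequalities

The proof of Lemma S2 uses two classical facts. In both, $\varepsilon_1,\ldots,\varepsilon_n$ are independent uniform signs, independent of everything else, and $m\ge2$.

*Symmetrisation* (van der Vaart & Wellner, 1996, Lemma 2.3.1). For independent and identically distributed integrable random vectors $Y_i$,
$$E\Big\|\sum_i(Y_i-EY_i)\Big\|_\infty^m\le2^mE\Big\|\sum_i\varepsilon_iY_i\Big\|_\infty^m.$$

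*Khintchine's inequality* (Haagerup, 1981). For real numbers $a_i$,
$$\Big\|\sum_i\varepsilon_ia_i\Big\|_{L_m}\le m^{1/2}\Big(\sum_ia_i^2\Big)^{1/2}.$$
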